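# Causal Inference on Networks without Unconfoundedness: Identification and Minimax Rates under Misspecified Exposure Mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational studies of spillovers rest on two assumptions: an exposure mapping summarizes how neighbors' treatments matter, and no hidden variable confounds those treatments. We show that, when units have many neighbors, the first assumption can replace the second. We let treatment probabilities depend on all potential outcomes in the network, provided treatments are conditionally independent and the probabilities stay away from zero and one. We derive bounds on spillover effects that allow for both hidden confounding and a misspecified mapping. If the observed treatments are independent or weakly dependent and misspecification vanishes, the bounds *shrink to a point* for every mapping with overlap in which each neighbor is rarely pivotal. No instrument, proxy, or outcome model is needed. For threshold mappings with unknown treatment probabilities, we determine the exact minimax exponents in the sample size and in the misspecification level. Both are ratios of elliptic integrals.

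## 1 Introduction

Many interventions affect people who do not receive them. To measure such spillovers, analysts summarize the treatments around each unit by an *exposure mapping* and compare units across exposure levels (Aronow & Samii, 2017; Forastiere et al., 2021). The comparison can fail because the mapping is wrong, or because treatments were not assigned at random.

**Example:** *Employees enroll voluntarily in a training program. Is a worker more productive when most of her colleagues have enrolled? Ambitious colleagues enroll more often and would raise her productivity anyway. Ambition is not recorded.*

Schröder et al. (2026) address the first failure by sensitivity analysis while maintaining unconfoundedness. The second failure appears more serious. Without interference, hidden confounding leaves an interval of possible effects that no amount of data can shorten (Dorn & Guo, 2023). On a network, every neighbor brings another confounded treatment.

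We show that many confounded treatments can be easier to handle than one. An exposure mapping declares many treatment configurations causally equivalent, so any variation of the outcome among them is due to confounding. Each treatment is a noisy signal of the confounder, which makes this variation a smooth function of the configuration. We prove that it is smooth enough to be continued to the configurations in which the exposure of interest does not occur. Our contributions are:

① We give bounds on spillover effects that are *valid* under hidden confounding and misspecification together (Proposition 4.1).

② We prove that the bounds *collapse* for a general class of exposure mappings, at every fixed strength of confounding. Spillover effects are then consistently estimable from one network (Theorem 4.3 and Corollary 4.4). The main tool is a dimension-free unique continuation inequality on the hypercube.

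③ For threshold mappings, we find the *exact minimax exponents* when treatment probabilities are unknown (Theorem 4.6).

## 2 Related work

**Interference and misspecification:** Standard observational methods assume unconfoundedness (Forastiere et al., 2021; Ogburn et al., 2024). Misspecified mappings have been studied under randomized or unconfounded assignment (Leung, 2022; Sävje, 2024; Schröder et al., 2026). The minimax theory of Kandiros et al. (2026) concerns experiments.

**Hidden confounding:** VanderWeele et al. (2014) and Ortyashov & Ghassami (2025) express confounding bias under interference through sensitivity parameters. Egami & Tchetgen Tchetgen (2024) obtain identification from negative controls. Conditional independence of many treatments was proposed as a route to identification by Wang & Blei (2019), but it does not suffice alone (D'Amour, 2019). We add an exposure mapping and never recover the confounder.

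**Noise-induced randomization:** The closest idea is due to Eckles et al. (2020). In regression discontinuity designs with a known noise law, they balance a latent variable using weights supported on one side of a cutoff. Their results give point identification for Gaussian noise and partial identification for binomial noise. Our estimator follows their balancing principle. Theorem 4.3 needs no running variable and applies to arbitrary subsets of a high-dimensional cube. Theorem 4.6 gives matching rates for a count whose noise law is unknown.

**Analytic continuation:** Harmonic measure is the classical gauge of stability for analytic continuation (Ransford, 1995). It also governs recent rates for extrapolating treatment effects beyond overlap (arXiv:2612.45279). In our setting, analyticity is derived from the assignment mechanism.

**Research gap:** We know of no earlier result showing that general exposure mappings identify spillover effects under hidden confounding, or giving the minimax rate for this problem.

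## 3 Setup

**Notation:** For $e\in(0,1)^n$, let $P_e$ and $E_e$ refer to independent Bernoulli$(e_j)$ treatments. The functions $\chi_A=\prod_{j\in A}(T_j-e_j)/\sqrt{e_j(1-e_j)}$ form an orthonormal basis under $P_e$.

### 3.1 Network setting

We observe one undirected network on $n$ units. Unit $i$ has neighborhood $\mathcal N_i\not\ni i$ and degree $d_i\le D$. It receives a treatment $T_i\in\{0,1\}$ and has outcome $Y_i\in[0,1]$. We condition on the network and on all observed covariates.

### 3.2 Exposure mappings

The analyst specifies exposures $Z_i=g_i(T_{\mathcal N_i})$. Examples are a *threshold* on the share of treated neighbors and a *binned weighted mean* of their treatments. Potential outcomes are $Y_i(t,z)\in[0,1]$.

The true exposure $Z_i^*$ may differ from $Z_i$. It may use other weights, another threshold, or the treatments of distant units, which are the three cases in Schröder et al. (2026).

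### 3.3 Causal inference on networks

Our targets are the average potential outcome and the spillover effect, with each unit's own treatment left at its realized value:
$$\psi(z)=\frac1n\sum_i Y_i(T_i,z),\qquad \tau(z,z')=\psi(z)-\psi(z').$$
Multiplying outcomes by $\mathbf 1\{T_i=t\}$ and renormalizing gives spillover effects on the treated or the untreated.

Let $U$ collect all latent variables, *including every potential outcome*.

**Assumption 3.1** (Latent positivity). Given $U$, the treatments are independent, and $p_j:=P(T_j=1\mid U)\in[\delta,1-\delta]$ for some $\delta\in(0,1/2]$.

**Assumption 3.2** (Misspecification level). $\frac1n\sum_i E|Y_i-Y_i(T_i,Z_i)|\le\eta$.

Assumption 3.1 is the assignment model of Rosenbaum (2002) and Tan (2006), with any finite bound on the odds. Unconfounded assignment is the special case in which $p_j$ does not depend on $U$. Assumption 3.2 holds if $Y_i=Y_i(T_i,Z_i^*)$ and $P(Z_i^*\ne Z_i)\le\eta$ on average.

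**Remark 3.3.** Schröder et al. (2026) instead bound the ratio between the marginal laws of $Z_i^*$ and $Z_i$. That ratio alone does not control the bias. Take fair independent treatments and $Y_i(t,z)=z$. Let $Z_i$ be one neighbor's treatment, and let $Z_i^*$ be the majority of that treatment and two more distant ones. The ratio is one, yet $E[Y_i\mid Z_i=1]=3/4$ while $\psi(1)=1$.

### 3.4 Objective

We ask when $\psi(z)$ can be learned under Assumptions 3.1 and 3.2, and at what rate.

## 4 Our framework

We first derive bounds (Section 4.1), then choose the estimator that tightens them (Section 4.2), and finally state our main theorems (Section 4.3). Proofs are in Supplement A.

### 4.1 Derivation of the bounds

Fix $z$ and let $S_i=g_i^{-1}(z)$. For weights $w_i$ that vanish outside $S_i$, set
$$\hat\psi(z)=\frac1n\sum_i w_i(T_{\mathcal N_i})\,Y_i .$$
Choose any fixed *working propensities* $e_j\in[\delta,1-\delta]$. Define the *imbalance* $b$ and the *dependence index* $\Gamma_i$ by
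$$b(w_i)^2=\sum_{A\subseteq\mathcal N_i}(1-\delta)^{2|A|}\big(E_e[(w_i-1)\chi_A]\big)^2,\qquad \Gamma_i^2=\sum_{A\subseteq\mathcal N_i}\Big(\frac8\delta\Big)^{|A|}\Big(E\prod_{j\in A}(T_j-e_j)\Big)^2 .$$

The imbalance is known to the analyst, and $\Gamma_i$ depends only on the law of the observed treatments. If these are independent with propensities $e_j$, as in Schröder et al. (2026), then $\Gamma_i=1$ however strong the confounding is.

The index also tolerates propensity errors and weak homophily. Suppose the neighbors' treatments are independent given some shared variable, with probabilities $e_j+\Delta_j$ and $\sum_{j\in\mathcal N_i}\Delta_j^2\le C$. Then $\Gamma_i^2\le\exp(8C/\delta)$ by Jensen's inequality.

**Proposition 4.1** (Valid bounds). *Let Assumptions 3.1 and 3.2 hold, let $|w_i|\le M$, and put $B=\frac1n\sum_i\Gamma_i\,b(w_i)$. Then*
$$E\psi(z)\in\big[E\hat\psi(z)\pm(B+M\eta)\big],\qquad E|\hat\psi(z)-\psi(z)|\le B+(M+1)\Big(\eta+\frac{D+1}{\sqrt n}\Big).$$

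### 4.2 Balancing estimator

Inverse propensity weights only remove the term $A=\emptyset$ from the imbalance. We minimize the whole sum through the quadratic program
$$w_i^M\in\arg\min\{b(w):\ |w|\le M,\ w=0\text{ outside }S_i\}.$$
These weights try to reproduce all low-order moments of the neighbors' treatments using only configurations with exposure $z$. They may be negative.

### 4.3 Theoretical properties

**① The bounds collapse.** Balance cannot be achieved if a few neighbors can rule out exposure $z$. We show that nothing else stands in its way.

**Definition 4.2** (Veto probability). For $\alpha>0$ and $k\in\mathbb N$, let
$$v_i(\alpha,k)=\max_{J\subseteq\mathcal N_i,\ |J|\le k}P_e\big(P_e(Z_i=z\mid T_J)<\alpha\big).$$

**Theorem 4.3** (Collapse of the bounds). *For all $\delta,\alpha,\varepsilon>0$ there are $k$ and $M_0$ with the following property. For every degree, every exposure mapping, all working propensities in $[\delta,1-\delta]$, and every $M\ge M_0$,*
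$$b(w_i^M)\le\varepsilon+\sqrt{v_i(\alpha,k)}.$$

Call neighbor $j$ *pivotal* for $i$ if flipping $T_j$ changes whether $Z_i=z$.

**Corollary 4.4** (Consistency without unconfoundedness). *Consider a sequence of networks satisfying Assumptions 3.1 and 3.2, with $\delta$ fixed, $\eta\to0$, $D=o(\sqrt n)$, and $\max_i\Gamma_i=O(1)$. Suppose that*

1. *$\min_iP_e(Z_i=z)$ is bounded away from zero, and*
2. *$\max_{i,j}P_e(j\text{ is pivotal for }i)\to0$.*

*Use the weights $w_i^M$ with any $M\to\infty$ such that $M(\eta+D/\sqrt n)\to0$. Then the width of the bounds tends to zero, and $E|\hat\psi(z)-\psi(z)|\to0$.*

Condition 1 is the usual overlap condition. For a threshold or a bin of $\sum_ja_jT_j$, condition 2 holds whenever $\|a\|_\infty/\|a\|_2\to0$, by the Berry–Esseen theorem. In general, the mapping need not be monotone, symmetric, or based on an index.

**② Vetoes prevent identification.** Condition 2 cannot be dropped.

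**Proposition 4.5.** *Let $\delta\le1/4$ and $e_j\in[2\delta,1-2\delta]$. Suppose some assignment to $k$ neighbors of $i$ makes $Z_i=z$ impossible. Then there are two models satisfying Assumption 3.1, with $\eta=0$ and $\Gamma_i=1$, that have the same observed law and whose values of $EY_i(T_i,z)$ differ by at least $(2\delta)^{2k}$.*

**③ Exact minimax exponents.** For thresholds, we need neither working propensities nor a bound on $\Gamma_i$. Fix $0<p_-<c<p_+<1$ and $\alpha\in(0,1/2)$, and let
$$Z_i=\mathbf 1\Big\{\sum_{j\in\mathcal N_i}T_j\ge cd_i\Big\}.$$
Let $\mathcal P(\eta)$ contain all models satisfying Assumptions 3.1 and 3.2 with $p_j\in[p_-,p_+]$ and with overlap $\alpha\le P(Z_i=1\mid U)\le1-\alpha$. Define
$$\mathcal R_n(\eta)=\inf_{\hat\tau}\sup_{\mathcal P(\eta)}E|\hat\tau-\tau(1,0)|,\qquad \rho^2=\frac{(p_+-c)(c-p_-)}{c(1-c)},$$
where the infimum is over all estimators. The number $\rho\in(0,1)$ measures the strength of confounding.

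For $0\le a\le(1-\rho^2)/2$, put $\xi(\omega)=\cos\big(\tfrac23\arccos(-\omega/\sqrt{2-2a})\big)$ and
$$\theta(\rho,a)=\frac{I(\xi(-1))}{I(\infty)}\in(0,1),\qquad I(x)=\int_{\xi(-\rho)}^x\frac{dt}{\sqrt{(t^2-\xi(\rho)^2)(t^2-\xi(-\rho)^2)}}.\tag{1}$$

**Theorem 4.6** (Minimax rates). *Suppose that $\min_id_i\ge(\log n)^{13}$, that $D=n^{o(1)}$, and that any two units have $o(\sqrt{\min_i d_i})$ common neighbors.*

*(a) If $0\le\eta\le1/n$, then*
$$\mathcal R_n(\eta)=n^{-\frac12\theta(\rho,\,(1-\rho^2)/2)+o(1)}.$$

*(b) If $\eta=n^{-\gamma}$ with $0<\gamma\le1/2$, then*
$$\mathcal R_n(\eta)=\eta^{\theta(\rho,0)+o(1)}.$$

*The upper bounds do not need the condition on common neighbors. They are attained by weights that depend only on a unit's degree and its number of treated neighbors.*

If the $p_j$ were known, inverse propensity weighting would have error at most $n^{-1/2+o(1)}+O(\eta)$. Hidden confounding therefore has a polynomial price in both terms, but the rate stays polynomial at every strength of confounding.

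## 5 Illustration

**Standard estimators fail.** Let the $p_j$ be independent and uniform on $\{1/3,2/3\}$, so that the observed treatments are fair independent coins. Let degrees be odd and let $Z_i$ indicate a treated majority. For all $(t,z)$, let $Y_i(t,z)$ indicate that most neighbors have $p_j=2/3$. There is no spillover. Yet, by the central limit theorem, the mean of the inverse propensity contrast tends to $\frac2\pi\arcsin\frac13\approx0.22$ as degrees grow. The estimator of Corollary 4.4 converges to zero.

**Size of the exponents.** Take $c=1/2$ and treatment odds in $[1/\Lambda,\Lambda]$, so that $\rho=(\Lambda-1)/(\Lambda+1)$. Evaluating (1) gives:

| $\Lambda$ | Rate in (a) | Rate in (b) |
|---|---|---|
| 1.5 | $n^{-0.31}$ | $\eta^{0.59}$ |
| 2 | $n^{-0.27}$ | $\eta^{0.51}$ |
| 3 | $n^{-0.22}$ | $\eta^{0.42}$ |

**Conclusion:** In networks of large degree, an exposure mapping can remove hidden confounding from spillover effects. The cost is a slower rate and a greater sensitivity to errors in the mapping. For thresholds, Theorem 4.6 determines both exponents.

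## A Proofs

### A.1 Proof of Proposition 4.1

**Step 1: Error decomposition.** For any weights supported on the sets $S_i$, we claim that
$$E|\hat\psi-\psi|\le\frac1n\sum_iE\big|E[w_i\mid U]-1\big|+\frac{D+1}{\sqrt n}\max_i\sqrt{E(w_i-1)^2}+\eta\max_i\|w_i\|_\infty.\tag{2}$$
Replacing $Y_i$ by $Y_i(T_i,Z_i)$ costs at most the last term. Since $w_i=0$ unless $Z_i=z$, the remaining error is the average of $\zeta_i=(w_i-1)Y_i(T_i,z)$.

Given $U$, the two factors of $\zeta_i$ are independent, so $|E[\zeta_i\mid U]|\le|E[w_i\mid U]-1|$. Also, $\zeta_i$ and $\zeta_j$ are conditionally independent unless $i$ and $j$ are within distance two. Hence $\mathrm{Var}(\sum_i\zeta_i\mid U)\le(D^2+1)\sum_iE[\zeta_i^2\mid U]$, which proves (2). The same argument bounds $|E\hat\psi-E\psi|$ without the middle term.

**Step 2: The confounding term.** We write each coin as a mixture of two extreme coins, as in Kairouz et al. (2015). Given $U$, draw independent $V_j\in\{\delta/2,1-\delta/2\}$ with means $p_j$. Then draw $T_j\sim$ Bernoulli$(V_j)$ independently. This reproduces the law of $(U,T)$, and Jensen's inequality gives
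$$E|E[w_i\mid U]-1|\le E|E[w_i\mid V]-1|.$$

Let $\nu$ be the law of $V_{\mathcal N_i}$, and let $\nu_0$ be the product law on the same set with means $e_j$. The variances under $\nu_0$ are $\sigma_j^2=e_j(1-e_j)-\frac\delta2(1-\frac\delta2)$, and they satisfy
$$\delta/8\le\sigma_j^2\le(1-\delta)^2e_j(1-e_j).$$
We have
$$E[w_i\mid V]-1=\sum_AE_e[(w_i-1)\chi_A]\prod_{j\in A}\frac{V_j-e_j}{\sqrt{e_j(1-e_j)}},$$
so its $L^2(\nu_0)$ norm is at most $b(w_i)$. Since $E\prod_{j\in A}(V_j-e_j)=E\prod_{j\in A}(T_j-e_j)$, Parseval's identity gives $\|d\nu/d\nu_0\|_{L^2(\nu_0)}\le\Gamma_i$. Cauchy–Schwarz and (2) finish the proof. ∎

### A.2 Proofs of Theorem 4.3 and Corollary 4.4

In this subsection, all expectations and $L^2$ norms are under $P_e$. Put $r=1-\delta$, and define the noise operator $K$ by $K\chi_A=r^{|A|}\chi_A$. For $F=\sum_Ac_A\chi_A$, let $\mathrm{Inf}_j(F)=\sum_{A\ni j}c_A^2$.

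We use the invariance principle of Mossel et al. (2010, Theorem 2.1). Let $Q$ be a multilinear polynomial of degree $\ell$ with variance one and all influences at most $\iota$. Evaluate it at independent standardized variables with third absolute moments at most $\beta$. The resulting law is within Kolmogorov distance $O(\ell\beta^{1/3}\iota^{1/(8\ell)})$ of the law of $Q$ at independent standard Gaussians. Here we may take $\beta=\delta^{-1/2}$.

**Lemma A.1** (Zero–one law). *For all $\delta,\alpha,\varepsilon>0$ there is $\iota>0$ such that the following holds in every dimension. If $\|f\|_2\le1$ and $F=Kf$ satisfies $\max_j\mathrm{Inf}_j(F)\le\iota$ and $P(|F|\le\iota)\ge\alpha$, then $E|F|\le\varepsilon$.*

*Proof.* Suppose there are counterexamples $F_m$ with $\iota_m\to0$. They are bounded in $L^2$, so a subsequence converges in law to a variable $W$ with $P(W=0)\ge\alpha$ and $E|W|\ge\varepsilon$.

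Let $G_m$ be the same multilinear polynomial as $F_m$, evaluated at standard Gaussians. Truncating at degree $\ell$ changes both by at most $r^\ell$ in $L^2$. For fixed $\ell$, the laws of the two truncations approach each other. This follows from the invariance principle when their common variance exceeds $\sqrt{\iota_m}$, and from Chebyshev's inequality otherwise. Hence $G_m$ also converges in law to $W$.

We now restrict $G_m$ to a random circle, a device used by Kane (2011). For independent standard Gaussian vectors $x,x'$, let
$$H_m(u)=G_m(x\cos u+x'\sin u).$$
The part of $G_m$ of degree less than $|j|$ does not contribute to the $j$th Fourier coefficient of $H_m$. Therefore $E|\hat H_m(j)|^2\le r^{2|j|}$.

Along a further subsequence, these coefficients converge jointly in law. By Fatou's lemma, their limits obey the same bound. They thus decay geometrically almost surely and define a real-analytic function $H$ on the circle. The uniform bound on the coefficients gives convergence of the finite-dimensional laws of $H_m$ to those of $H$. So each $H(u)$ has the law of $W$, and $H(0)$ and $H(\pi/2)$ are independent.

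An analytic function on the circle either vanishes identically or has finitely many zeros. Fubini's theorem therefore gives
$$P(W=0)=P(H\equiv0)\le P\big(H(0)=H(\pi/2)=0\big)=P(W=0)^2.$$
Since $P(W=0)>0$, we get $W=0$ almost surely. This contradicts $E|W|\ge\varepsilon$. ∎

**Lemma A.2** (Unique continuation). *For all $\delta,\alpha,\varepsilon>0$ there are $k$ and $M_0$ such that, in every dimension, every set $S$ with veto probability $v=v(\alpha,k)$ and every $f$ with $\|f\|_2\le1$ satisfy*
$$E|Kf|\le\varepsilon+\sqrt v+M_0\,E[\mathbf 1_S|Kf|].$$

*Proof.* Let $F=Kf$, and take $\iota$ from Lemma A.1 with parameters $(\delta,\alpha/2,\varepsilon/2)$.

**Step 1: Removing large influences.** We use an energy argument in the style of Jones (2016). For a set $J$ of coordinates, let $K^J\chi_A=r^{|A\cap J|}\chi_A$. For $t\in\{0,1\}^J$, put $f_t=(K^Jf)(t,\cdot)$ and $F_t=F(t,\cdot)$. Then $F_t=Kf_t$. Define the energy $\mathcal E(J)=\|K^Jf\|_2^2=E_t\|f_t\|_2^2\in[0,1]$.

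Call $t$ *irregular* if some coordinate $j(t)$ has $\mathrm{Inf}_{j(t)}(F_t)>\iota\|f_t\|_2^2$. Let $J'$ be $J$ together with one such coordinate for each irregular $t$. Since $\mathrm{Inf}_j(f_t)\ge\mathrm{Inf}_j(F_t)$,
$$\mathcal E(J')=E_t\|K^{J'\setminus J}f_t\|_2^2\le\mathcal E(J)-(1-r^2)\,\iota\,E_t\big[\|f_t\|_2^2;\ t\text{ irregular}\big].$$
Start with $J=\emptyset$ and iterate until the last expectation is at most $\varepsilon^2/4$. This takes at most $4/((1-r^2)\iota\varepsilon^2)$ rounds, and each round has $|J'|\le|J|+2^{|J|}$. The final set thus has size at most some $k(\delta,\alpha,\varepsilon)$.

**Step 2: Summing over $t$.** Note that $E|F_t|\le\|f_t\|_2$. By Cauchy–Schwarz, the irregular $t$ contribute at most $\varepsilon/2$ to $E|F|$, and those with $P(S\mid t)<\alpha$ contribute at most $\sqrt v$.

Consider any other $t$ with $f_t\neq0$. If $P(|F_t|\le\iota\|f_t\|_2)\ge\alpha/2$, Lemma A.1 gives $E|F_t|\le\frac\varepsilon2\|f_t\|_2$. If not, the event $S\cap\{|F_t|>\iota\|f_t\|_2\}$ has conditional probability at least $\alpha/2$, so
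$$E|F_t|\le\|f_t\|_2\le\frac2{\alpha\iota}E[\mathbf 1_S|F|\mid t].$$
Averaging proves the lemma with $M_0=2/(\alpha\iota)$. ∎

*Proof of Theorem 4.3.* We have $b(w)=\|K(1-w)\|_2=\max_{\|f\|_2\le1}E[(1-w)Kf]$. The minimax theorem and Lemma A.2 give
$$b(w_i^M)=\max_{\|f\|_2\le1}\big\{E[Kf]-M\,E[\mathbf 1_{S_i}|Kf|]\big\}\le\varepsilon+\sqrt{v_i(\alpha,k)}.\qquad∎$$

*Proof of Corollary 4.4.* Choose $\alpha$ with $P_e(Z_i=z)\ge2\alpha$ for all $i$, and fix $k$. For $|J|\le k$, flipping coordinate $j$ of $t$ changes $P_e(Z_i=z\mid T_J=t)$ by at most $\delta^{-k}P_e(j\text{ is pivotal})$. All these conditional probabilities are thus within $o(1)$ of $P_e(Z_i=z)$, so eventually $v_i(\alpha,k)=0$ for every $i$. Theorem 4.3 gives $\max_ib(w_i^M)\to0$, and Proposition 4.1 applies. ∎

### A.3 Proof of Proposition 4.5

Let $t_J$ be the vetoing assignment. Set $p_j=e_j+\delta s_j$ with independent uniform signs $s_j$. The function $h_j=e_j+e_j(1-e_j)s_j/\delta$ satisfies $E[h_j\mid T_j]=T_j$. Both $|h_j|$ and $|1-h_j|$ are at most $1/(2\delta)$. Hence
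$$f=(2\delta)^k\prod_{j\in J:\,t_j=1}h_j\prod_{j\in J:\,t_j=0}(1-h_j)$$
satisfies $|f|\le1$ and $E[f\mid T]=(2\delta)^k\mathbf 1\{T_J=t_J\}$.

Given the signs, draw $Y_i(0,z)=Y_i(1,z)$ from Bernoulli$((1\pm f)/2)$, and set all other potential outcomes to zero. The two observed laws agree because $E[f\mid T]=0$ whenever $Z_i=z$. The means differ by $Ef\ge(2\delta)^{2k}$. ∎

### A.4 Auxiliary theory for Theorem 4.6

We reduce the problem to a modulus of continuity (Donoho, 1994) and evaluate the modulus by complex analysis, as Polyanskiy et al. (2017) do for population recovery.

**The exponent is a harmonic measure.** Fix $a\in[0,(1-\rho^2)/2]$. Let
$$\mathcal H=\{\omega:\operatorname{Re}\omega>0,\ \operatorname{Re}\omega^2\ge1-a\},\qquad\Omega=\mathbb C\setminus([-\rho,\rho]\cup\mathcal H).$$
The points outside $\mathcal H$ are $\omega=-\sqrt{2-2a}\cos u$ with $|\operatorname{Re}u|<3\pi/4$, where $u$ is unique up to sign. So $\xi=\cos(2u/3)$ maps $\mathbb C\setminus\mathcal H$ conformally onto the right half-plane. It maps $[-\rho,\rho]$ onto $[\xi(\rho),\xi(-\rho)]$.

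Off that segment, $\operatorname{Re}I$ is single-valued, bounded, and harmonic. It equals $0$ on the segment and $I(\infty)$ on the imaginary axis. Therefore $\theta=\theta(\rho,a)$ is the harmonic measure of $\partial\mathcal H$ in $\Omega$, seen from $-1$. By (1), it is continuous in $(\rho,a)$.

**One neighborhood.** For $d$ independent treatments with probabilities $p$, let
$$s^2=dc(1-c)(1-\rho^2),\qquad X=\Big(\sum_jT_j-cd\Big)\Big/s.$$
Then $X$ lives on a lattice $\mathbb L$ of spacing $1/s$. Write $P_p(x)$, $\bar x_p$, and $1/\lambda_p$ for its mass function, mean, and variance. By Chebyshev's inequality, overlap places $p$ in
$$\mathcal Q=\Big\{p\in[p_-,p_+]^d:\Big|\sum_jp_j-cd\Big|\le\sqrt{d/\alpha}\Big\}.$$
On $\mathcal Q$ we have $\bar x_p=O(1)$. Concavity of $p(1-p)$ and the inequality $(p_+-p_j)(p_j-p_-)\ge0$ give
$$1-\rho^2-o(1)\le\lambda_p\le1+o(1).$$

Below, $\varepsilon\to0$, $L=\log(1/\varepsilon)$, and $d\ge L^{13}$. All estimates are uniform in $d$ and $p$. A term is *negligible* if it is $O(e^{-c'L^2})$ for some $c'>0$. For a signed measure $\mu$ on vectors $p$, write $Q_\mu(x)=\int P_p(x)\,d\mu(p)$, and let $\|\mu\|$ be its total variation.

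**Lemma A.3** (Local limit theorem). *For $p\in\mathcal Q$ there is an entire function $G_p$, real on $\mathbb R$, such that:*

1. *$sP_p(x)=G_p(x)+O(e^{-L^4})$ on $\mathbb L$.*
2. *$G_p(x)=(1+o(1))\sqrt{\lambda_p/2\pi}\,e^{-\lambda_p(x-\bar x_p)^2/2}$ uniformly for complex $|x|\le L^2$.*
3. *$\int_{-L}^LG_p-1$ is negligible.*

*The same holds if the entries of $p$ lie only within $o(1)$ of $[p_-,p_+]$.*

*Proof.* Drop the subscript $p$. Let $\varphi(t)=Ee^{itX}$ and $A=10L^2$, and define
$$G(x)=\frac1{2\pi}\int_{-A}^A\varphi(t)e^{-itx}dt.$$
On $\mathbb L$, the same integral over $[-\pi s,\pi s]$ equals $sP(x)$. On that interval, $|\varphi(t)|\le\exp(-2t^2/(\pi^2\lambda))$. This proves (1).

For complex $t=O(L^2)$, Taylor expansion gives
$$\log\varphi(t)=i\bar xt-t^2/(2\lambda)+O(|t|^3/\sqrt d),$$
and the remainder is $o(1)$. With $y=x-\bar x$, it follows that
$$\varphi(t)e^{-itx}=(1+o(1))\,e^{-\lambda y^2/2}\,e^{-(t+i\lambda y)^2/(2\lambda)}.$$
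Shift the contour vertically until $t+i\lambda y$ is real. On the vertical sides, its real part has modulus at least $8L^2$ and its imaginary part at most $2L^2$, so the last factor is negligible there. The horizontal part is a Gaussian integral and gives (2).

Finally,
$$\int_{-L}^LG=\frac1{2\pi i}\int_{-A}^A\varphi(t)\,\frac{e^{itL}-e^{-itL}}t\,dt.$$
Indent the path above the origin, and move the two terms to $\operatorname{Im}t=\lambda L$ and $\operatorname{Im}t=-\lambda L$, respectively. The residue at the origin contributes $1$, and the shifted contours contribute negligibly. ∎

**Lemma A.4** (Stability). *Let $\mu$ be supported on $\mathcal Q$ with $\|\mu\|\le1$. If $s|Q_\mu(x)|\le\varepsilon e^{-ax^2/2}$ on $\mathbb L\cap(0,2L]$, then $|\int d\mu|\le\varepsilon^{\theta-o(1)}$.*

*Proof.* Let $q=\int G_p\,d\mu$.

**Step 1: From the lattice to the half-line.** Since $\lambda_p-a$ is bounded away from zero, Lemma A.3 shows that $q(x)e^{ax^2/2}$ is $O(1)$ for $|\operatorname{Re}x|\le2L$ and $|\operatorname{Im}x|\le1$. Its modulus is at most $2\varepsilon$ on $\mathbb L\cap(0,2L]$.

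For $x\in[0,L]$, interpolate this function at the first $m=\lceil L/\log L\rceil$ lattice points above $x$. The Lagrange coefficients are bounded by $\binom mj$ for $j=1,\dots,m$, so their absolute sum is at most $2^m=\varepsilon^{-o(1)}$. By Cauchy's estimate, the remainder is $O((m/s)^m)=O(\varepsilon)$. Thus
$$|q(x)|\le\varepsilon^{1-o(1)}e^{-ax^2/2}\qquad(0\le x\le L).\tag{3}$$

**Step 2: A transform linking the two half-lines.** Let $R_p(\omega)=\sqrt{\omega^2-1+\lambda_p}$, using the odd branch asymptotic to $\omega$. Fix a small $\kappa>0$. Outside the $\kappa$-neighborhood of $[-\rho,\rho]$, eventually every $R_p$ is analytic with $|R_p|\ge\kappa/2$. There we define
$$\Psi(\omega)=\int\Big(\int_0^{L/R_p(\omega)}G_p(x)\,e^{-(\omega^2-1)x^2/2}\,dx\Big)d\mu(p).$$
By Lemma A.3, the inner integrand has modulus at most $Ce^{C|x|}\,|e^{-R_p^2x^2/2}|$. Substituting $x=u/R_p$ shows that $\Psi$ is analytic and bounded by a constant $C_\kappa$.

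For $\omega\in\mathcal H$, both $1$ and $R_p(\omega)$ lie in the convex set $\{\operatorname{Re}u>0,\ \operatorname{Re}u^2\ge c_0\}$, for some fixed $c_0>0$. On the segment from $L/R_p$ to $L$, we therefore have $\operatorname{Re}(R_p^2x^2)\ge c_0L^2$ and $|x|=O(L)$. Changing the upper limit to $L$ thus has a negligible effect. By (3),
$$|\Psi|\le\varepsilon^{1-o(1)}\quad\text{on }\mathcal H.$$

Since $R_p(\pm1)=\pm\sqrt{\lambda_p}$, we have $\Psi(1)=\int_0^Lq$ and $\Psi(-1)=-\int_{-L}^0q$ up to negligible terms. Lemma A.3(3) gives
$$\int d\mu=\Psi(1)-\Psi(-1)+\text{negligible}.$$

**Step 3: Continuation.** The point $1$ lies in $\mathcal H$, so only $\Psi(-1)$ remains to be bounded. Let $\theta_\kappa$ be the harmonic measure of $\partial\mathcal H$ from $-1$ when $[-\rho,\rho]$ is replaced by its $\kappa$-neighborhood. The maximum principle for the subharmonic function $\log|\Psi|$, which is bounded above, gives $|\Psi(-1)|\le\varepsilon^{\theta_\kappa-o(1)}$.

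The harmonic measure in $\Omega$ vanishes continuously on $[-\rho,\rho]$. Hence $\theta_\kappa\to\theta$ as $\kappa\to0$. ∎

**Lemma A.5** (Sharpness). *There is a signed measure $\mu$ with $\|\mu\|\le1$ and $\int d\mu\ge\varepsilon^{\theta+o(1)}$ such that $s|Q_\mu(x)|\le\varepsilon e^{-ax^2/2}$ on $\mathbb L\cap[0,L]$. It is supported on vectors with entries within $o(1)$ of $[p_-,p_+]$ and with $\sum_jp_j=cd+o(\sqrt d)$.*

*Proof.*

**Step 1: An extremal transform.** Let $\Phi$ map $\Omega$ conformally onto an annulus $\{r_0<|\zeta|<1\}$, with $\partial\mathcal H$ corresponding to the inner circle. Then $|\Phi(-1)|=r_0^\theta$. Fix $r_1\in(r_0,r_0^\theta)$. The curve $\mathcal C=\{|\Phi|=r_1\}$ encloses $[-\rho,\rho]$ and $-1$, and $\mathcal H$ lies outside it.

Let $m$ be the least integer with $r_1^m\le\varepsilon$, and set
$$\Psi(\omega)=\frac1{2\pi i}\oint\frac{\Phi(u)^m}{\omega-u}\,du,$$
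where the contour surrounds $[-\rho,\rho]$ closely enough to exclude $\omega$. Shrinking the contour and taking a weak limit gives
$$\Psi(\omega)=\int\frac{d\nu(\beta)}{\omega-\beta}$$
for a complex measure $\nu$ on $[-\rho,\rho]$ with $\|\nu\|\le1$.

Moving the contour to $\mathcal C$ instead shows that $\nu_j:=\int\beta^jd\nu=O(\varepsilon)$ for $j=0,1$, and that
$$\Psi(\omega)-\frac{\nu_0}\omega-\frac{\nu_1}{\omega^2}=O(\varepsilon|\omega|^{-3})\ \text{ on }\mathcal H,\qquad\Psi(-1)=\Phi(-1)^m+O(\varepsilon).\tag{4}$$

**Step 2: Inverting the transform.** Let $c_j=\int_0^\infty x^je^{-x^2/2}dx$. Summing odd and even powers separately gives
$$h(u):=\sum_{j\ge0}\frac{u^j}{c_j}=\sqrt{2/\pi}+ue^{u^2/2}+\sqrt{2/\pi}\,u^2\int_0^1e^{u^2(1-t^2)/2}dt.$$
Define $q(x)=e^{-x^2/2}\int h(\beta x)\,d\nu(\beta)$. This is a mixture, of total variation $O(1)$, of the functions $x^je^{-\lambda x^2/2}$ with $j\le2$ and $\lambda\in[1-\rho^2,1]$.

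Termwise integration gives $\int_0^\infty h(\beta x)e^{-\omega^2x^2/2}dx=(\omega-\beta)^{-1}$ for real $\omega>\rho$. By analytic continuation, this holds on $\mathcal H$. Hence
$$\int_0^\infty q(x)e^{-(\omega^2-1)x^2/2}dx=\Psi(\omega)\ \text{ on }\mathcal H,\qquad\int_{\mathbb R}q=\Psi(1)-\Psi(-1).$$
By (4), $|\int q|\ge c'\varepsilon^{\theta'}$, where $\theta'=\theta\log r_0/\log r_1<1$. Note that $\theta'\to\theta$ as $r_1\downarrow r_0$.

Let $\tilde q=q-e^{-x^2/2}(\nu_0/c_0+\nu_1x/c_1)$. In the variable $y=x^2/2$, the Laplace transform of $\tilde q(x)/x$ at $\omega^2-1$ is the first expression in (4). Its absolute integral along the line $\operatorname{Re}(\omega^2-1)=-a$ is $O(\varepsilon)$. Laplace inversion therefore gives
$$|q(x)|\le C\varepsilon(1+x)e^{-ax^2/2}\qquad(x\ge0).$$
Multiply $q$ by a unimodular constant and take the real part. Then $q$ is real, $\int q\ge c'\varepsilon^{\theta'}$, and the last bound still holds.

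**Step 3: Realizing $q$ by coins.** For each $\lambda\in[1-\rho^2,1]$, there is a vector $p$ with $\bar x_p=0$, $\lambda_p=\lambda$, and entries within $O(1/d)$ of $[p_-,p_+]$. To obtain it, take $p^\circ\in\{p_-,p_+\}^d$ with average $\bar p=c+O(1/d)$, and set $p_j=c+t(p_j^\circ-\bar p)$ for a suitable $t\in[0,1+O(1/d)]$.

For $0\le u\le1/L$, the function $P_p(x)e^{ux}$ is an $O(1)$ multiple of $P_{p'}(x)$, where $\operatorname{logit}p'_j=\operatorname{logit}p_j+u/s$. These vectors $p'$ meet the support requirements.

Regard $x^je^{-\lambda x^2/2}/G_p(x)$ as a function of $\zeta=e^{x/L^2}-1$. By Lemma A.3(2), it is analytic and $O(L^4)$ on $|\zeta|\le1/2$. Take its Taylor polynomial of degree $\ell=\lceil3L/\log L\rceil$. For real $|x|\le L$, we have $|\zeta|\le2/L$, so the error is $O(L^4(4/L)^\ell)=O(\varepsilon^2)$.

This polynomial is a combination of functions $e^{ux}$ with $0\le u\le1/L$. Its coefficients have absolute sum $O(L^44^\ell)=\varepsilon^{-o(1)}$. Multiply it by $P_p$ and integrate over the mixture that defines $q$. We obtain a signed measure $\mu$ with $\|\mu\|\le\varepsilon^{-o(1)}$ and
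$$sQ_\mu(x)=q(x)+O(\varepsilon^2e^{-ax^2/2})\qquad\text{on }\mathbb L\cap[-L,L].$$
Now sum over $\mathbb L$. The tails are negligible by Hoeffding's inequality, and $s^{-1}\sum_{\mathbb L}q-\int q$ is negligible by Poisson summation. So $\int d\mu=\int q+O(L\varepsilon^2)$. Divide $\mu$ by a suitable factor $\varepsilon^{-o(1)}$, and let $r_1\downarrow r_0$ slowly. ∎

### A.5 Proof of Theorem 4.6

**Upper bounds.** It suffices to estimate $\psi(1)$. Exchanging $T$ with $1-T$ leaves $\rho$ unchanged and handles $\psi(0)$.

For each degree, choose $w$ supported on $\mathbb L\cap(0,2L]$ to minimize
$$\sup_{p\in\mathcal Q}|E_pw(X)-1|+\frac\varepsilon s\sum_x|w(x)|e^{-ax^2/2}.$$
By the minimax theorem, the minimum equals the largest $\int d\mu$ allowed by the hypotheses of Lemma A.4. We will take $\varepsilon$ to be a fixed negative power of $n$, so that $s$ and $D$ are $\varepsilon^{-o(1)}$. Therefore
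$$\sup_{p\in\mathcal Q}|E_pw-1|\le\varepsilon^{\theta-o(1)},\qquad|w(x)|\le\varepsilon^{\theta-1-o(1)}e^{ax^2/2}.$$

For (b), take $a=0$ and $\varepsilon=\eta\ge n^{-1/2}$. Each term of (2) is at most $\eta^{\theta-o(1)}$.

For (a), take $\varepsilon=n^{-1/2}$ and any $a<(1-\rho^2)/2$. Lemma A.3 gives $E_p[e^{aX^2};0<X\le2L]=O(1)$. Set $w$ to zero wherever $e^{ax^2/2}>1/\varepsilon$. On that set $e^{ax^2/2}\le\varepsilon e^{ax^2}$, so $E_pw$ changes by at most $\varepsilon^{\theta-o(1)}$. Now
$$E_pw^2\le\varepsilon^{2\theta-2-o(1)},\qquad\|w\|_\infty\le\varepsilon^{\theta-2-o(1)}.$$
Since $\eta\le\varepsilon^2$, each term of (2) is at most $\varepsilon^{\theta-o(1)}$. Let $a\uparrow(1-\rho^2)/2$.

**Lower bounds.** By continuity of $\theta$, it suffices to run the construction for a slightly smaller interval than $[p_-,p_+]$. The vectors from Lemma A.5 then lie in the original interval.

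Greedily choose a set $\mathcal I$ of at least $n/(D+1)^4$ units at mutual distance at least five. Set $p_j=c$ outside their neighborhoods. Set all potential outcomes to zero, except that $Y_i(0,1)=Y_i(1,1)=y_i$ for $i\in\mathcal I$.

Define two models $P_\pm$ by drawing $(p_{\mathcal N_i},y_i)$ independently for $i\in\mathcal I$, using the measure $\mu$ of Lemma A.5 for degree $d_i$:

- Draw $p$ according to the sub-probability measure $|\mu|/2$, and set $y_i=\mathbf 1\{\pm\,d\mu/d|\mu|(p)>0\}$.
- With the remaining probability, which is at least $1/2$, take $p\equiv c$ and let $y_i$ be a fair coin.
- In either case, permute the entries of $p$ uniformly at random.

The neighborhood of a unit outside $\mathcal I$ meets at most one modified neighborhood, and does so in $o(\sqrt{\min_i d_i})$ units. Hence every unit has $\sum_{j\in\mathcal N_i}p_j=cd_i+o(\sqrt{d_i})$. By the Berry–Esseen theorem, $P(Z_i=1\mid U)\to1/2$ uniformly, so overlap holds.

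For $i\in\mathcal I$, the variable $X$ has the same law in both models, and
$$P_+(X=x,\,y_i=1)-P_-(X=x,\,y_i=1)=Q_\mu(x)/2.\tag{5}$$
Given $(X,y_i)$, the treated neighbors form a uniformly random subset of the given size. So the data distinguish the models only through the independent pairs $(X,\,y_i\mathbf 1\{X\ge0\})$.

Summing (5) shows that the means of $\tau(1,0)$ differ by $\Delta\ge(D+1)^{-4}\varepsilon^{\theta+o(1)}$. Its standard deviation is at most $n^{-1/2}$ in each model. This is $o(\Delta)$ for both choices of $\varepsilon$ below, because $\theta<1$.

For (a), take $a=(1-\rho^2)/2$ and $\varepsilon=n^{-1/2}/\log n$, with no misspecification. For $0\le x\le L$, the component $p\equiv c$ gives each cell $(x,y)$ probability at least $c'e^{-ax^2}/s$, by Lemma A.3. By (5), the squared Hellinger distance for one pair is $O(L\varepsilon^2)$, the region $x>L$ being negligible. Since $nL\varepsilon^2\to0$, the total variation distance between the observed laws tends to zero.

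For (b), take $a=0$ and $\varepsilon=\eta/(\log n)^2$. Then $\sum_{x\ge0}|Q_\mu(x)|\le\eta$ for large $n$. For each $x\ge0$, consider the model that gives more mass to $(x,1)$. In that model, set the true exposure to $0$ on a random part of this cell whose mass equals the excess. Both models then satisfy Assumption 3.2, and their observed laws coincide.

In either case, every estimator errs by at least $\Delta/4$ with probability at least $1/2-o(1)$ under one of the two models. This gives the stated lower bounds. ∎

## B Practical considerations

**Assumptions.** Conditional independence excludes peer effects in the take-up of treatment. For a threshold, overlap requires the expected number of treated neighbors to lie within $O(\sqrt{d_i})$ of the cutoff. The unbinned share of treated neighbors has no fixed overlap and is not covered. The method extrapolates within an exposure level, so it relies on the outcome being nearly constant there. We make no claim about direct effects.

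**Computation.** The constants in Theorem 4.3 come from a compactness argument and are not explicit. They are not needed to use Proposition 4.1, because $b(w)$ can be evaluated for any chosen weights. For an unstructured mapping, the quadratic program has up to $2^{d_i}$ variables.

**What remains open.** Theorem 4.3 and Proposition 4.5 do not give an exact criterion for every sequence of mappings. Theorem 4.6 determines exponents but not sub-polynomial factors, and it leaves open the range $n^{-1}\ll\eta\ll n^{-1/2}$.
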